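\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\title{Does the sample distribution determine the population distribution?\\ Identification with unknown error density and unknown link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When assignment to a treatment depends on the response, the density observed in the treatment group is a normalized product of a population density and an assignment probability. Pfeffermann and Landsman (2011) stated that the two factors can be separated if the first is normal, the second is logistic and their covariates differ. In this article the population follows a location--scale model with unknown error density, and the assignment follows an unknown link. The location, the scale, and the intercept and slope of the assignment are arbitrary functions of the same covariates, and the propensity scores are not observed. We show that a normal/logistic model is identified in this class, among monotone links with a given direction, if and only if its standardized assignment rule takes at least three values. If the direction is unknown, exactly one other model fits. This second model is again normal/logistic, so the 2011 statement needs a correction. The conclusions follow from a general result that describes the observationally equivalent models without monotonicity and covers nonnormal populations and other links. The proof uses the group ring of the affine group of the line.
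\end{abstract}

\section{Introduction}

The responses recorded in a treatment group of an observational study reflect both the treatment and the process by which units entered the group. Pfeffermann and Landsman (2011), hereafter PL, proposed to separate the two by modeling the \emph{sample pdf}, that is, the density of the response given the covariates and membership in the group. Their main identification result concerns a normal population \emph{pdf} and a logistic probability assignment rule (PAR) whose covariates are not all the same. At the end of their article they suggest replacing these parametric models by semiparametric or nonparametric ones. This raises the question of whether anything can still be identified from the sample \emph{pdf}.

We answer the question with both models relaxed at once. The error density, the link and the four functions through which the covariates act are all unknown. No covariate is excluded from either model, none needs to be continuous, and the probabilities of assignment given the covariates are not used. We impose a condition of linear independence on the true model, which we verify for standard densities and links. The competing models need not satisfy it. Three suitable covariate values then leave only an explicit ambiguity, which for monotone links consists of at most two other models and often of none. For the normal/logistic model we show that two values are not enough even to bound the population mean.

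Section 2 defines the model, and Section 3 reviews earlier work. Section 4 states the results and applies them to the models fitted by PL. Section 5 contains the algebraic argument on which they rest, and Section 6 discusses their limits. The remaining proofs are in two appendices.

\section{The model and formulation of the problem}

\subsection{The sample distribution}

Fix one treatment group. The covariates $z$ range over an arbitrary set $Z$. Let $\Gamma$ be the group of increasing affine maps of $\R$, with composition written as a product. A \emph{model} $(f,G,u,w)$ consists of a positive continuous density $f$ on $\R$, a continuous \emph{link} $G:\R\to(0,1]$ with $\sup G=1$, and two families of maps in $\Gamma$,
\[
u_z(y)=\frac{y-m(z)}{\sigma(z)},\qquad w_z(y)=\gamma(z)+\delta(z)y .
\]
The functions $m,\gamma$ and $\sigma,\delta>0$ are unrestricted. The population \emph{pdf} is $f(u_z(y))/\sigma(z)$, the PAR is $G(w_z(y))$, and the sample \emph{pdf} is
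\begin{equation}\label{sample}
f_S(y|z)=\frac{f(u_z(y))\,G(w_z(y))}{\int f(u_z(t))\,G(w_z(t))\,dt}.
\end{equation}

\begin{remark}
The link need not be monotone, and a slope that is negative for all $z$ is represented by the link $G(-t)$. A factor in the PAR that depends only on $z$ cancels from \eqref{sample}. This is the reason for the normalization $\sup G=1$, and it means that every ignorable assignment is represented by $G\equiv1$.
\end{remark}

\subsection{Formulation of the problem}

\begin{definition}
Two models are \emph{equivalent} if they have the same sample \emph{pdf} for every $z$. They \emph{coincide} if they have the same population \emph{pdf} and the same PAR for every $z$. Models that coincide are counted as one.
\end{definition}

The problem is to find the models equivalent to a given one. The answer depends on how the assignment acts on the standardized response $t=u_z(y)$.

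\begin{definition}
The \emph{profile} at $z$ is the map $\theta_z=w_zu_z^{-1}$, that is,
\[
\theta_z(t)=A_zt+B_z,\qquad A_z=\delta(z)\sigma(z),\quad B_z=\gamma(z)+\delta(z)m(z).
\]
The number of profiles is the number of distinct pairs $(A_z,B_z)$.
\end{definition}

\begin{remark}\label{prop}
The propensity score is $\int f(t)G(\theta_z(t))\,dt$. Hence there are at least three profiles whenever the propensity score takes at least three values. The converse holds if $A_z$ is constant and $G$ is strictly monotone.
\end{remark}

\section{Existing identification results}

\subsection{Parametric models}

Let $L(t)=e^t/(1+e^t)$. PL give tail conditions for identifiability, following Lee and Berger (2001). Their Result~1 states that the sample \emph{pdf} determines the pair
\[
N(\beta_0+x'\beta,\sigma^2),\qquad L(\gamma_0+\delta y+v'\gamma)
\]
when the vectors $x$ and $v$ differ in a covariate. As printed, this needs a qualification. Since $L(t)=e^tL(-t)$, every normal/logistic model is equivalent to its \emph{mirror model}
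\begin{equation}\label{mirror}
N\bigl(m(z)+\delta(z)\sigma^2(z),\,\sigma^2(z)\bigr),\qquad L\bigl(-\gamma(z)-\delta(z)y\bigr).
\end{equation}
In the parametric case the mirror replaces $\beta_0$ by $\beta_0+\delta\sigma^2$ and changes the signs of $\gamma_0,\delta,\gamma$, whatever $x$ and $v$ are. The reflection itself is known; PL give an instance without covariates in their Section~5.2.

Miao, Ding and Geng (2016) analyze this reflection when the propensity scores are also observed. They identify normal models with a known monotone link and a constant slope, provided that the sign of the slope is known or the left tail of the link is not exponential. They allow heteroscedasticity, need no excluded covariate, and also treat normal and $t$ mixtures.

\subsection{Models with an excluded covariate}

Much of the literature assumes that some covariate affects the response but not the PAR [Tang, Little and Raghunathan (2003); D'Haultf\oe uille (2010); Wang, Shao and Kim (2014)]. The work closest to ours in the data that it uses is Zhang et al.\ (2016). They study the recovery of an additive-noise regression from the selected sample when the selection function is unknown but depends on the response alone. In our notation, $\sigma$, $\gamma$ and $\delta$ are then constant.

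\subsection{Semiparametric models without an excluded covariate}

D'Haultf\oe uille and Maurel (2013) identify location and scale functions with an unknown light-tailed error distribution, when the PAR has a limit as $y\to\infty$ that does not depend on the covariates. Li, Qin and Liu (2023) combine a logistic PAR with a semiparametric model for the respondents. Kim and Lee (2025) identify the slopes of a linear regression from a continuous covariate and a nonlinear selection equation. The assumptions of these studies are not nested with ours, but all three use the propensity scores. We know of no earlier result that separates the factors of \eqref{sample} when both have unknown form and both depend on all the covariates.

\section{Identification with unknown error density and link}

\subsection{Conditions on the true model}

\begin{definition}
A \emph{combination} of a function $h$ is a finite sum $\sum_i c_i\,h\circ g_i$ with real $c_i$ and distinct $g_i\in\Gamma$. It is nontrivial if some $c_i\ne0$. A positive function $H$ is \emph{free} if no nontrivial combination of $\log H$ is constant. The link $G$ is \emph{free of} $f$ if no nontrivial combination of $\log G$ equals a constant plus a combination of $\log f$.
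\end{definition}

A link that is free of some $f$ is free. The normal density is not free and is treated separately below. The conditions can usually be checked from the nearest complex singularities.

\begin{lemma}\label{strip}
Suppose that $\log H$ extends holomorphically to a strip $|\operatorname{Im}\zeta|<r$, $0<r<\infty$, and that the set of real $s$ for which $s+ir$ is a singular point is nonempty and bounded on at least one side. Then no nontrivial combination of $\log H$ extends to an entire function. Moreover:

\textup{(a)} The logistic, probit, complementary log-log and Student $t$ links are free of every normal density.

\textup{(b)} The logistic, Student $t$ and skew $t$ densities are free. So are the skew-normal densities and finite normal mixtures that are not normal.

\textup{(c)} The logistic, probit and complementary log-log links are free of every Student $t$ density.
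\end{lemma}

The proof is in Appendix A.

\subsection{Arbitrary links}

Below, $\propto$ denotes equality of functions of $y$ up to a factor that may depend on $z$.

\begin{result}\label{main}
Suppose that $G$ is free of $f$, that $f$ is free or normal, and that there are at least three profiles. Let $(\tilde f,\tilde G,\tilde u,\tilde w)$ be any equivalent model. Then there is a function $k=Q+\omega$, with $Q$ a polynomial and $\omega$ continuous and periodic, such that either
\begin{equation}\label{tilt}
\tilde f\circ\tilde u_z\propto(f\circ u_z)\,e^{-k\circ w_z},\qquad
\tilde G\circ\tilde w_z\propto(Ge^{k})\circ w_z\qquad\text{for all }z,
\end{equation}
or
\begin{equation}\label{swap}
\tilde G\circ\tilde w_z\propto(f\circ u_z)\,e^{-k\circ w_z},\qquad
\tilde f\circ\tilde u_z\propto(Ge^{k})\circ w_z\qquad\text{for all }z.
\end{equation}
The degree of $Q$ is at most two if $f$ is normal and at most one if $f$ is free. The function $\omega$ is constant unless $A_z$ is constant and all the differences $B_z-B_{z'}$ are integer multiples of one number. If $f$ is free and $A_z$ is not constant, then $k$ is constant.
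\end{result}

Conversely, each of \eqref{tilt} and \eqref{swap} implies equivalence. Thus the sample \emph{pdf} determines its two factors, up to their order and the transfer of $e^{k\circ w_z}$ from one to the other. Result~\ref{main} is proved in Section 5, and Results~\ref{mono}--\ref{nine} in Appendix B.

\subsection{Monotone links}

We take the true link to be nondecreasing; the other case follows on replacing $y$ by $-y$. Consider two tail properties:
\begin{itemize}
\item[] T(a): $\log G(t)=q(t)+O(1)$ as $t\to-\infty$, for a polynomial $q$ of degree at most two.
\item[] T(b): $\log f(t)=-\kappa t+O(1)$ as $t\to\infty$, for some $\kappa>0$.
\end{itemize}
Property T(a) plays the part of the exponential left tail in Miao, Ding and Geng (2016).

\begin{result}\label{mono}
Assume the conditions of Result~\ref{main}, with $G$ nondecreasing. Apart from the true model, the equivalent models with monotone links consist of

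\textup{(a)} at most one \emph{reversal}, which satisfies \eqref{tilt}, has a nonincreasing link and can exist only under \textup{T(a)}; and

\textup{(b)} at most one \emph{exchange}, which satisfies \eqref{swap}, has a nondecreasing link and can exist only under \textup{T(b)}.

In particular, the true model is the only one with a monotone link if $f$ is normal and $G$ is probit or Student $t$, or if $f$ is Student $t$ and $G$ is logistic, probit or complementary log-log. If $f$ is free and $A_z$ is not constant, the true model is the only one with any link.
\end{result}

\begin{remark}
Exchanges do occur. Take the logistic density $f(t)=e^{-t}L(t)^2$, the probit link $\Phi$ and $A_z=1$. Then $f(u_z)\Phi(w_z)\propto L(u_z)^2\cdot e^{-w_z}\Phi(w_z)$, where $L^2$ is a link and $e^{-t}\Phi(t)$ is integrable. The two models disagree about which covariate effects belong to the response and which to the assignment.
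\end{remark}

\begin{remark}\label{need}
Neither freeness condition can simply be dropped, even with infinitely many profiles and a known direction. Let $A_z=1$, $0\le B_z\le1$ and $0<\kappa<1/e$. For the Gumbel density $f(t)=\exp(-t-e^{-t})$ and any nondecreasing link, an equivalent model is obtained by putting
\[
\tilde G(t)=G(t)\exp(-\kappa e^{-t}),\qquad \tilde u_z=u_z-\log(1-\kappa e^{-B_z}).
\]
For the log-log link $G(t)=\exp(-e^{-t})$ and any density, one is obtained by putting
\[
\tilde f(t)\propto f(t)\exp(-\kappa e^{-t}),\qquad \tilde w_z=u_z-\log(e^{-B_z}-\kappa).
\]
In each case the other two components are unchanged.
\end{remark}

\subsection{The normal/logistic case}

For the combination considered by PL, the condition on the profiles is necessary as well as sufficient.

\begin{result}\label{nl}
Let $f$ be standard normal and $G=L$, with arbitrary $m,\gamma$ and $\sigma,\delta>0$.

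\textup{(a)} If there are at least three profiles, exactly two models with monotone links yield the sample pdf: the true model and its mirror \eqref{mirror}.

\textup{(b)} If there are at most two profiles, there is a sequence of equivalent models with increasing links whose population means tend to $-\infty$ at every $z$.

Hence the model is identified among all models with nondecreasing links if and only if it has at least three profiles.
\end{result}

When $\sigma$ and $\delta$ are constant, as in PL, the condition says that the propensity score takes at least three values (Remark~\ref{prop}). It does not matter whether $x$ and $v$ differ.

\subsection{Further identification results}

The requirement that $G$ be free of $f$ can fail when both are free, as with logistic errors and a logistic link. It can be removed at the cost of a bounded number of exceptional profiles.

\begin{result}\label{nine}
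Suppose only that $f$ and $G$ are each free. For any equivalent model, $Z$ is the union of at most four sets, on each of which either there are at most two profiles or the conclusion of Result~\ref{main} holds.

Suppose also that $G$ is nondecreasing, that \textup{T(b)} fails and that there are at least nine profiles. Then every equivalent model with a nondecreasing link coincides with the true model, except possibly at the covariate values belonging to six profiles. If \textup{T(a)} fails too, the same holds for every equivalent model with a monotone link.
\end{result}

If $(A_z,B_z)$ has no atoms under the covariate distribution, the exceptional values have probability zero. This covers, for example, skew $t$ errors and a logistic PAR of known direction, the combination that PL use to study misspecification.

\subsection{Application to the models fitted to the PISA data}

In Table 3 of PL, the coefficient in $B_z$ of the continuous index of home educational resources is $3.16+0.49\times0.39\approx3.35$ for private schools and $-2.57-2.02\times1.35\approx-5.30$ for public schools. Both fitted models therefore have more than two profiles. By Result~\ref{nl}, no other location--scale population and monotone link reproduce either fitted sample \emph{pdf}, apart from the mirror.

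The mirror is not a small perturbation. For public schools it shifts the mean by $-2.02\times1.10^2\approx-2.44$, which would change the estimated treatment effect from $-0.95$ to about $1.49$. Goodness-of-fit statistics based on the sample \emph{cdf} take the same values under a model and its mirror. The estimates of PL are not affected by this ambiguity, because their full likelihood includes the propensity scores, which the mirror multiplies by $\exp(-B_z-A_z^2/2)$.

\section{Foundation of the results}

\subsection{Reduction to an equation in a group ring}

Let $\mathcal R$ be the group ring of $\Gamma$, consisting of the finite formal sums $P=\sum c_gg$ with real coefficients. Let $\mathcal M$ be the space of continuous real functions on $\R$ modulo constants. It is a right $\mathcal R$-module under $hP=\sum c_g\,h\circ g$. Call $h$ \emph{torsion} if $hP=0$ for some $P\ne0$. Thus $H$ is free exactly when $\log H$ is not torsion. For earlier work relating group rings to linear dependence of translates and dilates, see Linnell, Puls and Roman (2015).

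Order $\Gamma$ by putting $g<g'$ if $g(t)<g'(t)$ for all large $t$. This is a total order, preserved by multiplication on either side. The \emph{leading term} of $P\neq0$ is its term with the largest $g$. Leading terms multiply, so $\mathcal R$ has no zero divisors. This argument is classical for ordered groups [Neumann (1949)].

We use two known facts. First, a group ring of an amenable group over a field, if it has no zero divisors, satisfies the left and right Ore conditions [Tamari (1954); see Theorem A.1 in Kielak's appendix to Bartholdi (2019)]. The group $\Gamma$ is solvable and hence amenable as a discrete group. Second, such a ring embeds in a division ring $\mathcal K$ with the following properties [McConnell and Robson (1987), Section 2.1]. Every element of $\mathcal K$ has the form $ab^{-1}$ with $a,b\in\mathcal R$. Any finitely many elements of $\mathcal K$ can be brought into $\mathcal R$ by left multiplication by one nonzero element of $\mathcal R$. The kernel of the map $h\mapsto h\otimes1$, from $\mathcal M$ to the right $\mathcal K$-vector space $V=\mathcal M\otimes_{\mathcal R}\mathcal K$, consists of the torsion elements.

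\begin{lemma}\label{transfer}
Given $h_1,\dots,h_n\in\mathcal M$, there are $P_1,\dots,P_n\in\mathcal R$ such that, for all $\xi_1,\dots,\xi_n\in\Gamma$,
\[
\sum_i h_i\xi_i=0\quad\Longrightarrow\quad\sum_i P_i\xi_i=0 .
\]

\textup{(a)} They can be chosen so that $P_i\ne0$ for every $h_i$ that is not torsion.

\textup{(b)} If $h_2P\ne h_1P'$ for all $P\ne0$ and all $P'$, they can instead be chosen so that $P_1=0$ and $P_2\ne0$.
\end{lemma}

\begin{proof}
For a $\mathcal K$-linear map $\varphi:V\to\mathcal K$, choose $D\ne0$ such that all $P_i=D\varphi(h_i\otimes1)$ lie in $\mathcal R$. The implication follows from linearity. In (a), for each $h_i$ that is not torsion, the maps $\varphi$ vanishing at $h_i\otimes1$ form a proper real subspace. Choose $\varphi$ outside these finitely many subspaces. In (b), if $h_2\otimes1=(h_1\otimes1)ab^{-1}$, then $(h_2b-h_1a)s=0$ for some $s\ne0$. This contradicts the assumption, since $bs\ne0$. Hence $h_2\otimes1$ is outside the span of $h_1\otimes1$, and some $\varphi$ vanishes at the latter but not at the former.
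\end{proof}

\subsection{Counting the solutions}

Call two tuples $(\xi_i)$ and $(\xi_i')$ \emph{similar} if there is one $g\in\Gamma$ with $\xi_i'=\xi_ig$ for all $i$. The next argument is modeled on the use of valuations for unit equations.

\begin{lemma}\label{count}
Let $P_1,\dots,P_n$ be nonzero, with leading terms $c_ig_i$. Every solution in $\Gamma^n$ of $\sum_iP_i\xi_i=0$ satisfies
\begin{equation}\label{pair}
g_i\xi_i=g_j\xi_j\quad\text{for some pair }(i,j)\text{ with }c_i>0>c_j .
\end{equation}
Up to similarity there is at most one solution if $n=2$, and there are at most two if $n=3$.
\end{lemma}

\begin{proof}
The leading term of $P_i\xi_i$ is $c_ig_i\xi_i$. The coefficients $c_i$ for which $g_i\xi_i$ is largest must sum to zero, so they include both signs. This proves \eqref{pair} and the case $n=2$. For $n=3$ there are at most two pairs with $c_i>0>c_j$. Given such a pair, with third index $l$, \eqref{pair} turns the equation into
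\[
(P_i+P_jg_j^{-1}g_i)\xi_i+P_l\xi_l=0 .
\]
If the first coefficient is zero there is no solution. Otherwise the case $n=2$ gives at most one.
\end{proof}

We also need an elementary fact about difference equations.

\begin{lemma}\label{diff}
Let $F$ be continuous, and let $\Psi\subset\Gamma$ contain a map other than the identity. Suppose that $F\circ\psi-F$ is a polynomial of degree at most $p$ for every $\psi\in\Psi$. If some $\psi\in\Psi$ has slope different from one, then $F$ is a polynomial of degree at most $p$. Otherwise $F$ is a polynomial of degree at most $p+1$ plus a continuous function invariant under all the translations in $\Psi$.
\end{lemma}

\begin{proof}
If $\psi$ has slope $a\ne1$, move the origin to its fixed point. Then $F(at)-F(t)=\sum_{j=0}^pc_jt^j$, and $t=0$ gives $c_0=0$. The function $F(t)-\sum_{j=1}^pc_jt^j/(a^j-1)$ is invariant under $t\mapsto at$, so it is constant by continuity at zero.

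Otherwise $\Psi$ contains a translation by some $d\ne0$. Choose a polynomial $Q$ of degree at most $p+1$ with $Q(t+d)-Q(t)=F(t+d)-F(t)$. Then $\omega=F-Q$ is periodic and hence bounded. For $\psi\in\Psi$, the difference $\omega\circ\psi-\omega$ is a bounded polynomial and so is constant. Iterating $\psi$ shows that the constant is zero.
\end{proof}

\subsection{Proof of Result \ref{main}}

Put $(h_1,h_2,h_3,h_4)=(\log f,\log G,-\log\tilde f,-\log\tilde G)$ and $(\xi_1,\xi_2,\xi_3,\xi_4)=(u_z,w_z,\tilde u_z,\tilde w_z)$. The normalizing constants vanish in $\mathcal M$, so equivalence means that
\begin{equation}\label{four}
h_1\xi_1+h_2\xi_2+h_3\xi_3+h_4\xi_4=0\qquad\text{for all }z.
\end{equation}

\emph{Step 1: the assignment index.} Lemma~\ref{transfer}(b) gives
\begin{equation}\label{three}
P_2\xi_2+P_3\xi_3+P_4\xi_4=0\quad\text{for all }z,\qquad P_2\ne0 .
\end{equation}
Suppose that the triples $(\xi_2,\xi_3,\xi_4)$ at $z$ and $z'$ are similar, say $\xi_i(z')=\xi_i(z)g$. By \eqref{four}, $h_1u_{z'}=h_1u_zg$, so $f\circ\psi\propto f$ for $\psi=u_{z'}(u_zg)^{-1}$. The increasing map $\psi$ then preserves the distribution with density $f$. It fixes every quantile and is the identity. Hence $u_{z'}=u_zg$ and $\theta_{z'}=\theta_z$.

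Three profiles therefore give three dissimilar solutions of \eqref{three}. By Lemma~\ref{count}, one of $P_3,P_4$ is zero, and since $P_2\ne0$ only one is. Interchanging the indices 3 and 4 if necessary, suppose that $P_3=0$. Lemma~\ref{count} with $n=2$ gives $\xi_4=gw_z$, with $g$ independent of $z$.

\emph{Step 2: the transferred factor.} Define the continuous function $k=-h_4\circ g-h_2$. Then $-h_4\xi_4=(h_2+k)w_z$, and \eqref{four} becomes
\begin{equation}\label{rest}
h_1u_z-kw_z+h_3\xi_3=0\qquad\text{for all }z.
\end{equation}
These two identities are \eqref{tilt}, or \eqref{swap} if the indices were interchanged. It remains to find the form of $k$. Fix $z_0\in Z$.

\emph{Step 3: free $f$.} Lemma~\ref{transfer}(a), applied to \eqref{rest}, gives $P_1'u_z+P_2'w_z+P_3'\xi_3=0$ with $P_1'\ne0$. Distinct profiles give dissimilar solutions, so exactly one of $P_2',P_3'$ is zero. If $P_3'=0$, Lemma~\ref{count} allows only one profile. Hence $P_2'=0$, and $\xi_3=g'u_z$ with $g'$ independent of $z$.

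Now \eqref{rest} shows that $k\theta_z=h_1+h_3g'$ does not depend on $z$. Thus $k\circ\tau_z-k$ is a constant function, where $\tau_z=\theta_z\theta_{z_0}^{-1}$. The map $\tau_z$ has slope $A_z/A_{z_0}$, and when this equals one it is the translation by $B_z-B_{z_0}$. Apply Lemma~\ref{diff} with $p=0$. If $A_z$ varies, $k$ is constant. Otherwise $k$ is linear plus a function $\omega$ having all the $B_z-B_{z_0}$ as periods. The periods of a nonconstant continuous periodic function are the integer multiples of one number, which gives the claim about $\omega$.

\emph{Step 4: normal $f$.} A fixed affine change of $u_z$ does not affect the assertions, so let $f$ be standard normal. Put
\[
q_z(t)=-\frac{(t-B_z)^2}{2A_z^2},\qquad r_z=\xi_3(z)w_z^{-1},\qquad F=-h_3\circ r_{z_0},\qquad \psi_z=r_{z_0}^{-1}r_z .
\]
Multiplying \eqref{rest} on the right by $w_z^{-1}$ gives $F\psi_z=q_z-k$. Hence, modulo constants,
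\begin{equation}\label{quad}
k=q_{z_0}-F,\qquad F\circ\psi_z-F=q_z-q_{z_0}.
\end{equation}
For some $z$ the last difference is not constant, so $\psi_z$ is not the identity. If some $\psi_z$ has slope different from one, Lemma~\ref{diff} shows that $F$, and hence $k$, is a polynomial of degree at most two.

Otherwise $\psi_z(t)=t+d_z$ and $F=Q_0+\omega_0$, where $\deg Q_0\le3$ and every $d_z$ is a period of $\omega_0$. The function $e^F$ is $\tilde f$ or $\tilde G$ composed with an affine map, so it is integrable or bounded. This excludes degree three. Degree at most one would make every $q_z-q_{z_0}$ constant. So $Q_0$ has degree two, with leading coefficient $\kappa\ne0$, say. Comparing coefficients in \eqref{quad} gives $A_z=A_{z_0}$ and $B_z-B_{z_0}=2\kappa A_{z_0}^2d_z$. If $\omega_0$ is not constant, the $d_z$ are integer multiples of one number, and so are these differences. \qed

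\section{Summary remarks}

Within the class \eqref{sample}, identification from the sample distribution comes from variation in the standardized assignment rule. It does not require a known error density, a known link or an excluded covariate. For a normal/logistic model, three profiles are necessary and sufficient once the link is taken to be monotone in a known direction. Applying the results to each treatment group identifies the population means, when they exist, and hence the average treatment effect.

The results concern exact identification and give no rate of estimation. They use the sample \emph{pdf} on the whole line and assume that the slope of the assignment index does not change sign. The true assignment must be nonignorable, since a constant link is not free. We have not classified all the densities and links that violate the freeness conditions, although Remark~\ref{need} shows that there are real exceptions among them. The numbers nine and six in Result~\ref{nine} are not claimed to be the smallest possible.

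\appendix

\section{Proof of Lemma \ref{strip}}

Consider $\sum_jc_j\log H(a_jy+b_j)$, with distinct pairs $(a_j,b_j)$ and all $c_j\ne0$. Let $a=\max a_j$. Every term is holomorphic for $|\operatorname{Im}y|<r/a$, and the terms with $a_j<a$ are regular on the upper boundary of this strip. The set of $s$ in the statement is closed. Suppose that it is bounded above, with maximum $s^*$, and let $b$ be the smallest $b_j$ among the terms with $a_j=a$. The point $(s^*-b+ir)/a$ is singular for exactly one term, and hence for the sum. If the set is bounded below, use its minimum and the largest $b_j$. This proves the first assertion. Since the logarithm of a normal density is entire, (a) and (b) follow once its hypothesis is verified for each function listed.

For the logistic link and density, $r=\pi$ and the set is $\{0\}$. For the complementary log-log link $1-\exp(-e^\zeta)$, $r=\pi/2$ and the set is $\{\log(2\pi j):j\ge1\}$.

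The other functions are positive and real analytic on $\R$. For them it suffices to check that
\begin{itemize}
\item[(i)] for each $b>0$ there is $c$ such that $H$ continues holomorphically, without zeros, to the two half-strips $|\operatorname{Im}\zeta|<b$, $|\operatorname{Re}\zeta|>c$; and
\item[(ii)] $\log H$ does not extend to an entire function.
\end{itemize}
Indeed, (i) and compactness give a strip to which $\log H$ extends, and by (ii) the largest half-width $r$ is finite. By (i) with $b>r$, the singular points on the upper boundary form a bounded set. If this set were empty, conjugation and compactness would give a wider strip.

For the probit link, (i) holds because $\Phi(\zeta)\to1$ at the right end of any horizontal strip and $\Phi(\zeta)\sim-\Phi'(\zeta)/\zeta$ at the left end, uniformly. For a finite normal mixture, one component dominates uniformly at each end: among those with the largest variance, the one with the extreme mean. Both functions are entire of order at most two. If the logarithm were entire, Hadamard's theorem would make it a polynomial of degree at most two, which it is not. This gives (ii). The logarithm of a nonnormal skew-normal density is a quadratic plus $\log\Phi(\alpha t)$, $\alpha\ne0$, so it is covered too.

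For the $t$ link with $\nu$ degrees of freedom, $H(\zeta)\to1$ at the right end of a strip, and $(-\zeta)^\nu H(\zeta)$ has a positive limit at the left end. Also $H'$ is not entire. This gives (i) and (ii).

The skew $t$ density is $H(s)=2t_\nu(s)T_{\nu+1}\bigl(\alpha s\sqrt{(\nu+1)/(\nu+s^2)}\bigr)$, where $t_\nu$ and $T_\nu$ are the Student density and \emph{cdf} [Azzalini and Capitanio (2003)]; $\alpha=0$ gives $t_\nu$. For large $\pm s$ it equals $|s|^{-\nu-1}E_\pm(1/s)$, with $E_\pm$ holomorphic and nonzero near the origin. This gives (i). If $\log H$ were entire, the formula with $E_+$ would show that its derivative tends to zero at complex infinity. By Liouville's theorem $H$ would be constant, so (ii) holds.

For (c), the three links satisfy $\log G(t)=O(e^{-t})$ as $t\to\infty$. Suppose that a combination $\Lambda$ of $\log G$ equals a constant plus a combination of $\log t_\nu$. Then $\Lambda$ tends to zero exponentially fast and $\Lambda'$ is rational. A nonzero rational function is asymptotic to a multiple of a power, so $\Lambda'=0$. By (a), the combination is trivial. \qed

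\section{Proofs of Results \ref{mono}--\ref{nine}}

\begin{proof}[Proof of Result~\ref{mono}]
We first note that if $Q+\omega_1+\omega_2$ has a finite limit at $\infty$ or $-\infty$, with $Q$ a polynomial and the $\omega_j$ continuous and periodic, then it is constant. Boundedness makes $Q$ constant. If $d\neq0$ is a period of $\omega_1$, then $\omega_2(t+d)-\omega_2(t)$ is periodic and tends to zero, so it vanishes. The sum is thus periodic and has a limit, so it is constant.

Next, the population \emph{pdf}s integrate to one and the PARs have supremum one. Hence, in each of \eqref{tilt} and \eqref{swap}, the competing model is determined by $k$ modulo constants. Finally, a monotone link tends to one at the end where it is largest.

Suppose that \eqref{tilt} holds. If $\tilde G$ is nondecreasing, then $k$ has a finite limit at $\infty$, so it is constant and the models coincide. If $\tilde G$ is nonincreasing, then $\log G+k$ has a finite limit at $-\infty$, which implies T(a). The difference of two such functions $k$ has a finite limit, so there is at most one such model.

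Suppose that \eqref{swap} holds with $\tilde G$ monotone. If $f$ were normal, the function $F=\log\tilde G\circ r_{z_0}$ of Step~4 would have a finite limit at one end. It would then be constant, contradicting \eqref{quad}. So $f$ is free and $\deg Q\le1$. Since $Ge^k$ is integrable and $G(t)\to1$ as $t\to\infty$, the slope of $Q$ is negative. In terms of $t=u_z(y)$, the logarithm of the competing PAR is therefore $\log f(t)+\kappa t+O(1)$ with $\kappa>0$. It cannot tend to zero at $-\infty$, because $f$ is integrable. Thus $\tilde G$ is nondecreasing and T(b) holds. The difference of two such functions $k$ has a finite limit at $\infty$, so again there is at most one model.

The listed pairs satisfy the freeness conditions by Lemma~\ref{strip}, and T(b) fails for normal and $t$ densities. As $t\to-\infty$, $\log G(t)$ is $-t^2/2-\log|t|+O(1)$ for the probit link and $-\nu\log|t|+O(1)$ for the $t$ link, so T(a) fails for these links. For a $t$ density and any of the listed links, a reversal would require $k(t)\to\infty$ as $t\to-\infty$. Then $Q$ would be linear with negative slope, and $(f\circ u_z)e^{-k\circ w_z}$ would not be integrable.

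If $f$ is free and $A_z$ varies, $k$ is constant for every equivalent model. Then \eqref{swap} is impossible, since $G$ is not integrable.
\end{proof}

\begin{proof}[Proof of Result~\ref{nl}]
Part (a) follows from Lemma~\ref{strip}(a) and Result~\ref{mono}, because T(b) fails and the mirror is a reversal.

For (b), let $\theta_0,\theta_1$ be the profiles, possibly equal. The map $\rho=\theta_0^{-1}\theta_1$ is a translation or a dilation about a point, so it lies on a continuous one-parameter subgroup $(\rho^s)$ of $\Gamma$. For $n\ge2$ define
\[
D_n=\prod_{j=1}^{n-1}L\circ\theta_0\rho^{j/n},\qquad G_n=(L\circ\theta_0)D_n,\qquad f_n\propto f/D_n .
\]
Then $G_n$ is an increasing link, and $G_n\circ\rho^{1/n}=(L\circ\theta_1)D_n$. Since $1/D_n$ grows at most exponentially, $f_n$ is a density with finite mean. Put $\tilde u_z=u_z$, and put $\tilde w_z=u_z$ if $\theta_z=\theta_0$ and $\tilde w_z=\rho^{1/n}u_z$ otherwise. The factor $D_n$ cancels from \eqref{sample}, so $(f_n,G_n,\tilde u,\tilde w)$ is equivalent to the true model.

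Fix $c\in\R$. The ratio $L(\theta_0\rho^s(c-1))/L(\theta_0\rho^s(c))$ is continuous in $s\in[0,1]$ and less than one, so it is at most some $\eta<1$. Since $D_n$ is increasing,
\[
\int_c^\infty(t-c)f_n(t)\,dt\le\frac{D_n(c-1)}{D_n(c)}\cdot\frac{\int_c^\infty(t-c)f(t)\,dt}{\int_{-\infty}^{c-1}f(t)\,dt}=O(\eta^{n}).
\]
The means of the $f_n$ thus have upper limit at most $c$. As $c$ is arbitrary, they tend to $-\infty$, and so do the population means $m(z)+\sigma(z)\int tf_n(t)\,dt$.
\end{proof}

\begin{proof}[Proof of Result~\ref{nine}]
Lemma~\ref{transfer}(a), applied to \eqref{four}, gives $\sum_{i=1}^4P_i\xi_i=0$ with $P_1,P_2\ne0$. If $P_3$ or $P_4$ is zero, Lemma~\ref{count} shows that $Z$ itself has at most two profiles. Suppose then that all four are nonzero, with leading terms $c_ig_i$. At most four pairs have $c_i>0>c_j$, and by \eqref{pair} the corresponding sets
\[
Z_{ij}=\{z:g_i\xi_i(z)=g_j\xi_j(z)\}
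\]
cover $Z$. On $Z_{ij}$ the terms $i$ and $j$ combine into $(P_i+P_jg_j^{-1}g_i)\xi_i$. If this coefficient is nonzero, Lemma~\ref{count} leaves at most two similarity classes of quadruples, and hence at most two profiles.

If the coefficient is zero, the other two terms, with indices $l$ and $l'$, also cancel. Both $\xi_i\xi_j^{-1}$ and $\xi_l\xi_{l'}^{-1}$ are then constant on $Z_{ij}$. When $\{i,j\}$ is $\{1,2\}$ or $\{3,4\}$, there is at most one profile. Otherwise, after interchanging 3 and 4 if necessary, $\xi_4=gw_z$ and $\xi_3=g'u_z$ on $Z_{ij}$ for fixed $g,g'$. If $Z_{ij}$ has more than two profiles, Step~2 and the second paragraph of Step~3 give the conclusion of Result~\ref{main} there. This proves the first assertion.

With nine or more profiles, at least one of the sets has more than two. The sets with at most two profiles therefore account for at most six in all. On each of the other sets the proof of Result~\ref{mono} applies, since for free $f$ it uses only the conclusion of Result~\ref{main}. An exchange is excluded because T(b) fails. A reversal is excluded by the direction of the competing link, or by the failure of T(a). The models thus coincide on those sets.
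\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. R. Stat. Soc. Ser. B} \textbf{65} 367--389.
\item Bartholdi, L. (2019). Amenability of groups is characterized by Myhill's theorem. With an appendix by D. Kielak. \emph{J. Eur. Math. Soc.} \textbf{21} 3191--3197. arXiv:1605.09133.
\item D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics} \textbf{154} 1--15.
\item D'Haultf\oe uille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. \emph{Econometric Theory} \textbf{29} 213--224.
\item Kim, D. and Lee, Y. J. (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.
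\item Lee, J. and Berger, J. O. (2001). Semiparametric Bayesian analysis of selection models. \emph{J. Amer. Statist. Assoc.} \textbf{96} 1397--1409.
\item Li, P., Qin, J. and Liu, Y. (2023). Instability of inverse probability weighting methods and a remedy for nonignorable missing data. \emph{Biometrics} \textbf{79} 3215--3226.
\item Linnell, P. A., Puls, M. J. and Roman, A. (2015). Linear dependency of translations and square integrable representations. arXiv:1509.00493.
\item McConnell, J. C. and Robson, J. C. (1987). \emph{Noncommutative Noetherian Rings}. Wiley, Chichester.
\item Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} \textbf{111} 1673--1683.
\item Neumann, B. H. (1949). On ordered division rings. \emph{Trans. Amer. Math. Soc.} \textbf{66} 202--252.
\item Pfeffermann, D. and Landsman, V. (2011). Are private schools better than public schools? Appraisal for Ireland by methods for observational studies. \emph{Ann. Appl. Stat.} \textbf{5} 1726--1751.
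\item Tamari, D. (1954). A refined classification of semi-groups leading to generalised polynomial rings with a generalized degree concept. In \emph{Proc. Internat. Congress of Mathematicians, Amsterdam} 439--440.
\item Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. \emph{Biometrika} \textbf{90} 747--764.
\item Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statist. Sinica} \textbf{24} 1097--1116.
\item Zhang, K., Zhang, J., Huang, B., Sch\"olkopf, B. and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. In \emph{Proc. 32nd Conference on Uncertainty in Artificial Intelligence}.
\end{list}

\end{document}
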